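\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}

\title{A Two-Round Proof of Irreducibility for a System of Spiking Neurons with Synaptic Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
André and Pouzat introduced a Markov model of $N$ spiking neurons with threshold $\theta$ and facilitating synapses. Their main rigorous result concerns the process that counts the neurons in each state: it is irreducible once the absorbing region and the states with an empty sub-threshold level are removed. We give a short proof, valid for all $N>\theta\geq 1$ and all positive rates. The neurons are split into $\theta+1$ teams, one for each level of the target state, and each team has a leader. The leaders spike in turn, twice, and the second time each is followed by its team. This puts every team at its level. Existence and uniqueness of the quasi-stationary distribution on the irreducible set then follow from the classical theory.

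\section{Introduction}

\subsection{The neurobiological setting}

While an animal holds a cue in memory, some neurons of its prefrontal cortex keep firing at a steady rate \cite{fuster}. André and Pouzat \cite{AP} proposed to view this activity as the metastable phase of a stochastic network. In their model a spike is transmitted only if the synapse of the spiking neuron is facilitated. Spiking creates facilitation, which then wears off. The network can thus sustain itself for a while, but eventually falls silent.

\subsection{Irreducibility and quasi-stationarity}

In \cite{AP} the active phase is described by a quasi-stationary distribution (QSD), that is, a law which does not change in time conditionally on survival. The theorem behind this description is \cite[Proposition 3.2]{AP}: the aggregated process is irreducible on an explicit set $R^*$. This is the theorem we prove again here.

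The only earlier proof we know of is the original one.\footnote{Numbering and comparisons refer to the arXiv version of \cite{AP}, dated March 2024.} It first drives the system to a reference state in which all neurons are facilitated. It then moves toward the target through $\theta+1$ intermediate states given by explicit formulas. Inequalities between partial sums are needed to show that these states lie outside the absorbing region, and that each step finds enough facilitated neurons at the threshold.

We follow individual neurons instead of their counts, and entrust all transmitted spikes to the same $\theta+1$ neurons. These keep one another firing whatever the rest do. Every other neuron has only to spike once, at the right moment. The reference state, the intermediate states and the inequalities all become unnecessary.

Some ingredients are borrowed. From \cite{AP} come the idea of resetting a neuron without disturbing the others, by removing its facilitation just before it spikes, and that of adjusting the facilitations at the very end. Making neurons spike in a chosen order to erase the initial condition is also a known device in models without facilitation: see Duarte and Ost \cite[Section 4]{DO} and the ladder lists of Laxa \cite[Lemma 7]{laxa}. What we add is the division into leaders and teams, which lets one schedule both erase the initial state and build the target.

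\subsection{Overview}

Section \ref{sec:model} recalls the model. Section \ref{sec:pieces} defines $R^*$ and proves irreducibility, using no result of \cite{AP}. Section \ref{sec:qsd} deduces the statement on the QSD, and Section \ref{sec:small} runs the construction on five neurons.

\section{Definition of the model}
\label{sec:model}

Fix integers $N>\theta\geq 1$ and rates $\beta,\lambda>0$.\footnote{For $N\leq\theta$ the set $R^*$ defined below is empty, so there is nothing to prove.} Each of the $N$ neurons has a state $(i,j)\in\{0,\ldots,\theta\}\times\{0,1\}$. Its \emph{level} $i$ is its membrane potential, capped at the threshold $\theta$. It is \emph{facilitated} if $j=1$.

\subsection{The continuous-time Markov chain}

The network evolves through three kinds of \emph{events}.
\begin{itemize}
\item \textbf{Loss of facilitation:} at rate $\lambda$, a neuron in state $(i,1)$ moves to $(i,0)$.
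\item \textbf{Inefficient spike:} at rate $\beta$, a neuron in state $(\theta,0)$ moves to $(0,1)$.
\item \textbf{Efficient spike:} at rate $\beta$, a neuron in state $(\theta,1)$ moves to $(0,1)$, and every other neuron below level $\theta$ climbs one level.
\end{itemize}
The first two kinds affect a single neuron. Since the chain is finite, any finite sequence of successively possible events has, for every $t>0$, a positive probability of being exactly what happens during $[0,t]$.

\subsection{The aggregated process}

Given a configuration of the network, let $z_{i,j}$ be the number of neurons in state $(i,j)$, and let $z_{i,\bullet}=z_{i,0}+z_{i,1}$. The array $z=(z_{i,j})$ ranges over the set $R$ of arrays of non-negative integers with sum $N$. The rates do not depend on the names of the neurons, so this array evolves as a Markov chain $(Z_t)_{t\geq0}$ on $R$. A superscript, as in $Z^x_t$, indicates the initial state or law.

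\section{The pieces of the state space}
\label{sec:pieces}

\subsection{Absorbing region}

For $z\in R$ put
\[
m_0(z)=z_{\theta,0}+\sum_{k=0}^{\theta}z_{k,1},
\qquad
m_i(z)=\sum_{k=i}^{\theta}z_{k,1}\quad(1\leq i\leq\theta).
\]
Thus $m_i$ counts the facilitated neurons at level $i$ or higher, and $m_0$ also counts the neurons in state $(\theta,0)$. The sets considered in \cite{AP} are
\begin{gather*}
A_i=\{z\in R: m_i(z)\leq\theta-i\},\qquad A=\bigcup_{i=0}^{\theta}A_i,\\
\widehat R=\{z\in R: z_{i,\bullet}\geq1\text{ for all }i<\theta\},\qquad R^*=\widehat R\setminus A .
\end{gather*}
The set $A$ is called the \emph{absorbing region}. The following facts are noted in \cite[Section 3]{AP}, and we include their verification.

\begin{lemma}\label{lem:closed}
No event leads out of $A$, and no event leads out of $\widehat R$. Hence a path which starts and ends in $R^*$ stays in $R^*$.
\end{lemma}

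\begin{proof}
Losses of facilitation and inefficient spikes increase no $m_i$ and remove no neuron from a level below $\theta$. An efficient spike preserves $\widehat R$, because it shifts the levels up and refills level $0$. It cannot occur in $A_\theta$. For $i<\theta$ it sends $A_i$ into $A_{i+1}$: the neurons counted by $m_{i+1}$ after the spike were counted by $m_i$ before it, and so was the spiking neuron, which is not among them.
\end{proof}

\subsection{Irreducibility}

\begin{proposition}[André and Pouzat]\label{prop:main}
For all $x,y\in R^*$ and all $t>0$,
\[
\P\big(Z^x_t=y,\ Z^x_s\in R^*\text{ for all }s\leq t\big)>0 .
\]
\end{proposition}

\begin{proof}
Start from a configuration with counts $x$. By Lemma \ref{lem:closed}, it suffices to find a sequence of possible events which ends with counts $y$.

\emph{Leaders.} Since $x\notin A$, we have $m_i(x)>\theta-i$ for every $i$. We can therefore pick distinct neurons $p_\theta,\ldots,p_0$, in this order, with $p_i$ among those counted by $m_i(x)$. If $p_0$ is in state $(\theta,0)$, let it spike. Now each \emph{leader} $p_i$ is facilitated and at level $i$ or higher.

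\emph{Teams.} Since $y\in\widehat R$ and $y\notin A_\theta$, every level of $y$ is occupied. So we can partition the neurons into \emph{teams} $G_0,\ldots,G_\theta$ with $p_i\in G_i$ and $|G_i|=y_{i,\bullet}$.

\emph{Two rounds.} Let the leaders spike in the order
\[
p_\theta,\ldots,p_0,\qquad p_\theta,\ldots,p_0 .
\]
Right after the second of these spikes of $p_i$, let each other member of $G_i$ lose its facilitation, if it has it, and then spike.

In these rounds the leaders' spikes are efficient and the others are not. Each neuron is at level $\theta$ when its turn comes. Indeed $p_i$ receives $\theta-i$ efficient spikes before its first turn and $\theta$ between its two turns, while a non-leader receives the whole first round before its only turn.

After $G_i$ has been reset to $(0,1)$, exactly $i$ efficient spikes remain. So $G_i$ ends in state $(i,1)$. Finally, for each $i$, let $y_{i,0}$ members of $G_i$ lose their facilitation. The counts are now $y$.
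\end{proof}

The construction of the path uses only $x\notin A$ and $y\in R^*$. It involves at most one preliminary spike, two events per neuron during the rounds, and $N-1$ final losses. Every state of $R^*$ can therefore be reached from every state outside $A$ in at most $3N$ events.

\section{Quasi-stationary distribution}
\label{sec:qsd}

As in \cite{AP}, the passage to the QSD relies on the theorem of Darroch and Seneta \cite{DS} (see also \cite{MV}), which reads as follows. Consider a continuous-time Markov chain on a finite set $C\cup\{\partial\}$, where $\partial$ is absorbing and $C$ is a communicating class from which $\partial$ can be reached. Let $\mathbf T$ be the restriction of the generator to $C$. Then $\mathbf T$ has a simple real eigenvalue $-\gamma<0$ which exceeds the real part of every other eigenvalue. The corresponding left eigenvector, normalized to have sum $1$, is positive and is the only QSD on $C$. From any starting point in $C$, the law at time $t$ conditioned on non-absorption converges to it as $t\to\infty$.

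\begin{corollary}
There is exactly one probability measure $\mu$ on $R^*$ such that
\[
\P(Z^\mu_t=z\mid Z^\mu_t\notin A)=\mu(z)\qquad\text{for all }z\in R^*,\ t\geq0 .
\]
Moreover $\P(Z^\mu_t\notin A)=e^{-\gamma t}$ for some $\gamma>0$, and for all $x,z\in R^*$,
\[
\lim_{t\to\infty}\P(Z^x_t=z\mid Z^x_t\notin A)=\mu(z).
\]
\end{corollary}

\begin{proof}
The set $R^*$ is not empty: as $N>\theta$, there is a state with a facilitated neuron at every level. By Lemma \ref{lem:closed}, the process can leave $R^*$ only for $A$, where it then stays, so we may merge $A$ into one absorbing state $\partial$. This state is reached if all facilitated neurons at level $\theta$ lose their facilitation. By Proposition \ref{prop:main}, the theorem above applies with $C=R^*$. The survival probability is the total mass of $\mu e^{t\mathbf T}=e^{-\gamma t}\mu$.
\end{proof}

\section{An example with $N$ small}
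\label{sec:small}

Take $N=5$ and $\theta=2$, and write $i^+$ for $(i,1)$ and $i^-$ for $(i,0)$. The table follows the construction between two states of $R^*$, with teams $G_2=\{p_2,a\}$, $G_1=\{p_1,b\}$ and $G_0=\{p_0\}$.

\begin{center}
\begin{tabular}{ll|cc|cc|c}
 & & $p_2$ & $a$ & $p_1$ & $b$ & $p_0$\\ \hline
State $x$ & & $2^+$ & $0^-$ & $1^+$ & $1^-$ & $2^-$\\
 & $p_0$ spikes & $2^+$ & $0^-$ & $1^+$ & $1^-$ & $0^+$\\ \hline
First round & $p_2$ spikes & $0^+$ & $1^-$ & $2^+$ & $2^-$ & $1^+$\\
 & $p_1$ spikes & $1^+$ & $2^-$ & $0^+$ & $2^-$ & $2^+$\\
 & $p_0$ spikes & $2^+$ & $2^-$ & $1^+$ & $2^-$ & $0^+$\\ \hline
Second round & $p_2$ spikes, then $a$ & $0^+$ & $0^+$ & $2^+$ & $2^-$ & $1^+$\\
 & $p_1$ spikes, then $b$ & $1^+$ & $1^+$ & $0^+$ & $0^+$ & $2^+$\\
 & $p_0$ spikes & $2^+$ & $2^+$ & $1^+$ & $1^+$ & $0^+$\\ \hline
State $y$ & $b$ loses its facilitation & $2^+$ & $2^+$ & $1^+$ & $1^-$ & $0^+$
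\end{tabular}
\end{center}

The preliminary spike of $p_0$ cannot be skipped: from this $x$, two immediate efficient spikes lead into $A_2$. The path in \cite{AP} opens with $\theta$ immediate efficient spikes, so it needs the same preliminary step when $x$ has exactly $\theta$ facilitated neurons.

\section{Conclusion}

A state lies outside $A$ exactly when $\theta+1$ leaders can be chosen in it. The leaders then act as a clock, and each other neuron sets its final level by the moment at which it spikes. This accounts for the irreducibility, and hence for the existence and uniqueness of the QSD on $R^*$. Metastability requires in addition that relaxation to the QSD be much faster than extinction for large $N$. That comparison is made numerically in \cite{AP} and is not addressed here.

\begin{thebibliography}{9}

\bibitem{AP}
M.~André and C.~Pouzat.
\newblock A quasi-stationary approach to metastability in a system of spiking neurons with synaptic plasticity.
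\newblock {\em Mathematical Neuroscience and Applications}, 4, article no.~2, 1--31, 2024. arXiv:2403.09678.

\bibitem{DS}
J.~N. Darroch and E.~Seneta.
\newblock On quasi-stationary distributions in absorbing continuous-time finite Markov chains.
\newblock {\em Journal of Applied Probability}, 4:192--196, 1967.

\bibitem{DO}
A.~Duarte and G.~Ost.
\newblock A model for neural activity in the absence of external stimuli.
\newblock arXiv:1410.6086.

\bibitem{fuster}
J.~Fuster.
\newblock Unit activity in prefrontal cortex during delayed-response performance: neuronal correlates of transient memory.
\newblock {\em Journal of Neurophysiology}, 36(1):61--78, 1973.

\bibitem{laxa}
K.~de~S. Laxa.
\newblock Metastability in a stochastic system of spiking neurons with leakage.
\newblock arXiv:2205.05191.

\bibitem{MV}
S.~Méléard and D.~Villemonais.
\newblock Quasi-stationary distributions and population processes.
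\newblock {\em Probability Surveys}, 9:340--410, 2012.

\end{thebibliography}

\end{document}
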